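\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lB}{\underline{\lambda}^B}
\newcommand{\lQ}{\bar\lambda^Q_h}
\newcommand{\lK}{\bar\lambda^K_h}
\newcommand{\lV}{\bar\lambda^V}

\title{A Short Proof of Global Convergence\\ for Gradient Descent on One-Layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training an attention layer is a non-convex problem. Song, Han, Zhang, Ding and Hong gave an initialization condition under which Gradient Descent (GD) nevertheless reaches zero loss at a linear rate. We ask two questions about their theorem: (1) How much of the structure of attention does a proof need? (2) Which parts of the initialization condition matter? We give a self-contained proof of about one page, with the stated hypothesis and the stated rate. It uses three properties of Softmax: it is Lipschitz, it returns probability vectors, and it is uniform at zero. The query and key gradients are never computed, and no weight matrix is tracked separately. The proof also gives a weaker initialization condition, and the same descent lemma yields the theorem for Gaussian attention.
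\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} are trained by gradient methods, and it is natural to ask when these methods find a global minimum. Song et al.\ \cite{song} study this question for one multi-head attention layer with the squared loss. Their main theorem \cite[Theorem 2]{song} concerns joint training of the query, key and value matrices. It states that GD converges linearly to zero loss if the matrix $B$ of attention outputs has full row rank at initialization and the initial residual is small enough.

The proof in \cite{song} is an induction on five inequalities, which control the three kinds of weights, the smallest singular value of $B$, and the loss. It rests on five lemmas. These include closed forms for the query and key gradients, bounds on those gradients, and a long computation of a smoothness constant.

A classical alternative is to verify a gradient inequality on a single ball around the initial point. The obstacle is that the hypothesis of \cite{song} is adapted to the query and key gradients, and it does not visibly control $B$ on a whole ball. We remove this obstacle with one observation. Attention with zero logits is uniform, so it makes $B$ rank deficient. The smallest singular value of $B$ is therefore bounded \emph{above} in terms of the query and key norms. This bound turns the hypothesis of \cite{song} into the estimate needed on the ball.

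This paper makes three contributions.
\begin{itemize}
\item We prove the main theorem of \cite{song} from one Lipschitz estimate and one telescoping sum. We obtain the rate constant $\beta$ of its statement, whereas the appendix of \cite{song} works with $\beta/4$ and assumes additional lower bounds on the query and key norms.
\item We show that a weaker and shorter initialization condition suffices. We also deduce the other two theorems of \cite{song}, and remove a boundedness assumption from the last one.
\item The main text and the appendix of \cite{song} differ in some conventions. We say which ones we follow, and show by counterexamples that the alternatives make the statements false.
\end{itemize}

\section{Related Work}

The closest work is \cite{song}, whose induction is modeled on that of Nguyen and Mondelli \cite{nguyen}. Wu et al.\ \cite{wu} had earlier treated attention followed by a ReLU layer and pooling, and Qin et al.\ \cite{qin} later added a feedforward block and residual connections. Both also control the weight matrices one by one. From this line of work we keep the idea of bounding the gradient from below by its component in a linear layer, here $W^V$. More recent analyses concern other regimes, such as logarithmic overparameterization \cite{arda}, preconditioning \cite{goel} and mean-field gradient flow \cite{barboni}. We know of no other proof of the theorem of \cite{song}.

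Convergence under a gradient inequality goes back to Polyak \cite{polyak} and to the trapping argument of {\L}ojasiewicz; see \cite{absil}. Our Lemma~\ref{lem:ball} is a version of this principle and is not new. Its comparison of path length with the decrease of the residual appears in Oymak and Soltanolkotabi \cite{oymak}. Its choice of stepsize, from derivative bounds on a larger ball, appears in Chatterjee \cite{chatterjee}. We prove the lemma in full.

The Lipschitz property of Softmax is standard \cite{gao}. It is also known that attention collapses to averaging when the logits vanish \cite{noci,wu,qin}, and those papers discuss this as an obstacle to training. Our addition is to use the collapse as an inequality, which makes the single-ball argument work under the hypothesis of \cite{song}.

\section{Notations and Problem Description}

We use the model of \cite{song}. There are $N$ samples $(X_i,y_i)$ with $X_i\in\R^{n\times D}$ and $y_i\in\R^n$, stacked into $X\in\R^{Nn\times D}$ and $y\in\R^{Nn}$. The row $X_{ik\cdot}$ is the $k$-th token of sample $i$. Head $h\in\{1,\dots,H\}$ has weights $W_h^Q,W_h^K,W_h^V\in\R^{D\times d}$. With Softmax applied to each row, its attention matrix on sample $i$ is
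\begin{equation}
S_{ih}=\operatorname{Softmax}\big(X_iP_hX_i^\top/\sqrt d\big),\qquad P_h:=W_h^Q(W_h^K)^\top .
\end{equation}
Let $B\in\R^{Nn\times HD}$ have $(i,h)$ block $S_{ih}X_i$, and let $W^V=\operatorname{diag}(W_1^V,\dots,W_H^V)$. The output vector $W^O\in\R^{Hd}$ is fixed and nonzero, with blocks $W_h^O\in\R^d$. Writing $M$ for the trained variables, the residual, the loss and the iteration are
\begin{equation}
r(M)=BW^VW^O-y,\qquad f(M)=\tfrac12\|r(M)\|^2,\qquad M_{t+1}=M_t-\eta\nabla f(M_t).
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm of all entries. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. As in \cite[Lemma 1(1)]{song}, GD updates $W^V$ as a matrix in $\R^{HD\times Hd}$. Since $r$ is affine in $W^V$,
\begin{equation}\label{eq:gradV}
\nabla_{W^V}f=B^\top r\,(W^O)^\top,\qquad\text{so}\qquad \|\nabla_{W^V}f\|_F=\|W^O\|\,\|B^\top r\| .
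\end{equation}
Remark~\ref{rmk:blocks} covers the variant in which only the diagonal blocks are updated.

\section{Convergence Analysis}

Theorems 1--3 below correspond to Theorems 1--3 of \cite{song}. A subscript $0$ denotes the initial value. For a matrix $Z$, put $\sigma_{\min}(Z):=\min_{\|z\|=1}\|Z^\top z\|$. This number is positive exactly when $Z$ has full row rank. It is at most the norm of any row of $Z$, and it changes by at most $\|Z-Z'\|_F$ when $Z$ is replaced by $Z'$. Set
\[
\lB:=\sigma_{\min}(B_0),\qquad \lQ:=\|W^Q_{h,0}\|_2,\qquad \lK:=\|W^K_{h,0}\|_2,\qquad
A^2:=\sum_{h=1}^H\big((\lQ)^2+(\lK)^2\big),
\]
and $\beta:=\|W^O\|^2(\lB)^2$. We take $\lV:=\frac23(1+\|W^V_0\|_2)$ and $\nu:=\frac1{54}$ from \cite[Appendix 1.3]{song}.

\subsection{Convergence to a global optimum}

We begin with the case in which the attention matrices are frozen.

\begin{theorem}\label{thm:v}
Let $M=\{W^V\}$ and suppose $\lB>0$. For every sufficiently small $\eta>0$ and all $t\ge0$, we have $f(M_t)\le(1-\eta\beta)^tf(M_0)$.
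\end{theorem}

The main theorem says that this rate persists when all the weights are trained. Condition \eqref{eq:init} is the hypothesis of \cite[Theorem 2]{song}, and condition \eqref{eq:new} is ours.

\begin{theorem}\label{thm:qkv}
Let $M=\{W^Q,W^K,W^V\}$, with Softmax attention. Suppose that $\lB>0$ and that either
\begin{equation}\label{eq:init}
\frac{n^2\sqrt{NH}\,\|X\|_F^5\,A^2\,\lV}{\|W^O\|\,(\lB)^2\min(\lQ,\lK,\lB)}\,\|r(M_0)\|\le\nu
\end{equation}
for some $h$, or
\begin{equation}\label{eq:new}
8\,\|X\|_F^3\,A\,\|r(M_0)\|\le\sqrt d\,\|W^O\|\,(\lB)^2 .
\end{equation}
Then, for every sufficiently small $\eta>0$,
\begin{equation}\label{eq:rate}
f(M_t)\le(1-\eta\beta)^tf(M_0)\qquad\text{for all }t\ge0,
\end{equation}
and $M_t$ converges to a point of zero loss.
\end{theorem}

\begin{rmk}
For $n\ge2$, the proof shows that \eqref{eq:init} implies \eqref{eq:new}. For $n=1$ neither is needed. Whenever $\lB>0$, condition \eqref{eq:new} can be met for arbitrary labels by taking $W_0^V=0$ and $\|W^O\|$ large.
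\end{rmk}

\begin{rmk}\label{rmk:blocks}
Suppose that GD updates only the diagonal blocks of $W^V$. Their gradient consists of the diagonal blocks of $B^\top r(W^O)^\top$, so its norm is at least $\min_h\|W_h^O\|\cdot\|B^\top r\|$. Theorems \ref{thm:v} and \ref{thm:qkv} then hold, with the same proofs, when $\|W^O\|$ is replaced throughout by $\min_h\|W^O_h\|$, assumed positive. Some such change is necessary. For $N=n=D=d=1$, $H=2$ and $X=1$, this variant gives $f(M_1)=(1-\eta\beta/2)^2f(M_0)$, which violates \eqref{eq:rate} whenever $f(M_0)>0$.
\end{rmk}

\begin{rmk}
The main text of \cite{song} describes $\lV$ as the largest singular value of $W^V$, which suggests the reading $\lV=\|W_0^V\|_2$. Our proof uses only $\lV\ge1/27$, so it also covers this reading when $\|W_0^V\|_2\ge1/27$. Without any lower bound the reading is false: $W_0^V=0$ would always satisfy \eqref{eq:init}, and the next proposition gives a counterexample.
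\end{rmk}

\begin{proposition}\label{prop:zero}
There is an instance with $W_0^V=0$, and with $\lB$ and all $\lQ,\lK$ positive, for which \eqref{eq:rate} fails for every $\eta>0$.
\end{proposition}

\subsection{Softmax versus Gaussian kernel: training the queries alone}

\subsubsection{Notations}

Gaussian attention is given by
\[
(S_{ih})_{kj}=\exp\big((C_{ih})_{kj}\big),\qquad
(C_{ih})_{kj}=-\frac{\|X_{ik\cdot}W_h^Q-X_{ij\cdot}W_h^K\|^2}{2\sqrt d}.
\]
Fix a head $h$, and let $J(M)\in\R^{Nn^2\times Dd}$ be the Jacobian of $(C_{1h},\dots,C_{Nh})$ with respect to $W_h^Q$. Put
\[
\delta:=\sigma_{\min}(J(M_0)),\quad
a:=\min_{i,j,h'}|X_{ij\cdot}W_{h'}^VW_{h'}^O|,\quad
\kappa:=\exp\Big(-\tfrac94\|X\|_F^2\big((\lQ)^2+(\lK)^2\big)\Big).
\]
The number $a$ is written $\min|V'W^O|$ in \cite{song}.

\subsubsection{Main Results}

\begin{theorem}\label{thm:q}
Let $M=\{W^Q\}$.

\noindent(1) For Gaussian attention, suppose that $a>0$ and that, for some head $h$, we have $\delta>0$ and
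\begin{equation}\label{eq:initQ}
\frac{n\|X\|_F^5\,(\lQ+\lK)\,\lV\,\|W^O\|}{\kappa\,\delta^2a^2\min(\delta,\lQ)}\,\|r(M_0)\|\le\frac18 .
\end{equation}
Then $f(M_t)\le(1-\eta\gamma)^tf(M_0)$ for all $t$ and every sufficiently small $\eta>0$, where $\gamma:=\frac12\delta^2\kappa^2a^2$.

\noindent(2) For Softmax attention, from any initialization and for every sufficiently small $\eta>0$,
\[
f(M_t)\le f(M_0)-\frac\eta2\sum_{j=0}^{t-1}\|\nabla f(M_j)\|^2\qquad\text{for all }t.
\]
\end{theorem}

\begin{rmk}
Unlike \cite{song}, part (2) does not assume that the iterates are bounded. In part (1), condition \eqref{eq:initQ} and the constant $\gamma$ are those of \cite[Appendix 1.5]{song}. The main text there omits the factor $\delta^2$, and the following example shows that the statement is then false.
\end{rmk}

\noindent\textbf{Example.} Let all dimensions be $1$. Take $X=W^V=W^O=W_0^Q=1$, $W^K=1-\epsilon$ and $y=1+\epsilon^2$. Then $\delta=\epsilon$ and $|r(M_0)|\le\frac32\epsilon^2$. Without the factor $\delta^2$, the left side of \eqref{eq:initQ} tends to $0$ as $\epsilon\downarrow0$. But the output never exceeds $1$, so $f\ge\epsilon^4/2$ everywhere.

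\section{Conclusion and Future Work}

The convergence theorem of \cite{song} follows from two facts. The path of GD is short as long as $B$ stays well away from rank deficiency, and $B$ cannot change much along a short path. The direction in which the queries and keys move plays no role. The argument still needs $HD\ge Nn$, and it applies only when $B$ remains close to $B_0$. Proposition~\ref{prop:zero} shows that full rank of $B_0$ alone is not enough. It would be interesting to find conditions that preserve the rank when the attention pattern changes substantially.

\appendix
\section{Appendix}

\subsection{Notations}

We abbreviate
\[
x:=\|X\|_F,\qquad L:=x^3/\sqrt d,\qquad \lambda:=\lB,\qquad \omega:=\|W^O\|,\qquad \rho:=\|r(M_0)\| .
\]
Condition \eqref{eq:new} then reads $8LA\rho\le\omega\lambda^2$. The whole proof of Theorem~\ref{thm:qkv} is in Sections \ref{sec:lemmas}, \ref{sec:main} and \ref{sec:lemmaproofs}.

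\subsection{Lemmas for Theorem 2}\label{sec:lemmas}

\begin{lemma}\label{lem:ball}
Let $r$ be a $C^2$ map between Euclidean spaces, and let $f=\frac12\|r\|^2$. Let $s>0$ and $R:=\frac{3}{2s}\|r(M_0)\|$. Suppose that
\begin{equation}\label{eq:PL}
\|\nabla f(M)\|\ge\tfrac34\,s\,\|r(M)\|\qquad\text{whenever }\|M-M_0\|\le R.
\end{equation}
Then, for every sufficiently small $\eta>0$, GD satisfies $f(M_t)\le(1-\eta s^2)^tf(M_0)$ for all $t$ and converges to a zero of $f$.
\end{lemma}

\begin{lemma}\label{lem:lip}
For Softmax attention and any two sets of weights $M,M'$,
\[
\|B(M)-B(M')\|_F\le L\sum_h\|P_h-P_h'\|_2 .
\]
\end{lemma}

\subsection{Proof of Theorems 1 and 2}\label{sec:main}

We apply Lemma~\ref{lem:ball} with $s=\omega\lambda$, so that $s^2=\beta$ and $R=3\rho/(2\omega\lambda)$. By \eqref{eq:gradV},
\[
\|\nabla f\|\ge\omega\|B^\top r\|\ge\omega\big(\lambda-\|B-B_0\|_F\big)\|r\| .
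\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\|B(M)-B_0\|_F\le\lambda/4\qquad\text{whenever }\|M-M_0\|\le R .
\end{equation}
If only $W^V$ is trained, or if $n=1$, then $B$ is constant. This proves Theorem~\ref{thm:v} and the case $n=1$ of Theorem~\ref{thm:qkv}. Now let $n\ge2$.

\medskip\noindent\textbf{Step 1: Upper bounds on $\lambda$.}
When every $P_h$ is zero, attention is uniform. The $n$ rows of $B$ belonging to one sample then coincide, so $\sigma_{\min}(B)=0$. Comparing this matrix with $B_0$ by Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:collapse}
\lambda\le L\sum_h\lQ\lK\le\tfrac12LA^2 .
\end{equation}
In particular, $x,A>0$. Each row of $B_0$ is a concatenation of $H$ convex combinations of tokens, so also $\lambda\le\sqrt H\,x$. Multiplying the two bounds gives $\lambda^2\le Hx^4A^2$, that is, $\lambda\le\sqrt H\,x^2A$.

\medskip\noindent\textbf{Step 2: Condition \eqref{eq:init} implies \eqref{eq:new}.}
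The minimum in \eqref{eq:init} is at most $\lambda$, hence at most $\sqrt H\,x^2A$. So \eqref{eq:init} yields
\[
54\,n^2\sqrt N\,\lV\cdot x^3A\rho\le\omega\lambda^2 .
\]
Since $n\ge2$ and $\lV\ge1/27$, the coefficient of $x^3A\rho$ is at least $8$, and \eqref{eq:new} follows.

\medskip\noindent\textbf{Step 3: Condition \eqref{eq:new} implies \eqref{eq:goal}.}
Condition \eqref{eq:new} says that $LAR\le\frac3{16}\lambda$. With \eqref{eq:collapse}, this gives $R\le\frac3{32}A$. Let $\|M-M_0\|\le R$, and write $\Delta_h^Q=W_h^Q-W_{h,0}^Q$ and $\Delta_h^K=W_h^K-W_{h,0}^K$. Expanding the product $P_h$ and using the Cauchy--Schwarz inequality,
\[
\sum_h\|P_h-P_{h,0}\|_2
\le\sum_h\Big(\lK\|\Delta_h^Q\|_F+\lQ\|\Delta_h^K\|_F+\|\Delta_h^Q\|_F\|\Delta_h^K\|_F\Big)
\le AR+\tfrac12R^2\le\tfrac43AR .
\]
By Lemma~\ref{lem:lip}, $\|B(M)-B_0\|_F\le\frac43LAR\le\lambda/4$. \qed

\subsection{Proof of Theorem 3}

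(1) Put $\Lambda=\lQ+\lK$. Row $(i,k,j)$ of $J$, written as a $D\times d$ matrix, is
\[
-d^{-1/2}X_{ik\cdot}^\top\big(X_{ik\cdot}W_h^Q-X_{ij\cdot}W_h^K\big).
\]
At $M_0$ its norm is at most $x^2\Lambda$. Between $M_0$ and $M$ it changes by at most $\|X_{ik\cdot}\|^2\|M-M_0\|$. Hence
\[
\delta\le x^2\Lambda,\qquad \|J(M)-J(M_0)\|_F\le\sqrt n\,x^2\|M-M_0\| .
\]
Also $a\le x\|W^V\|_2\,\omega\le\frac32x\lV\omega$. In \eqref{eq:initQ}, apply these bounds to the minimum and to one factor $a$. The result implies $5x^2\rho\le\kappa\delta^2a$.

Take $s=\frac34\sqrt n\,\delta\kappa a$ in Lemma~\ref{lem:ball}. Then $\sqrt n\,x^2R=2x^2\rho/(\delta\kappa a)\le\frac25\delta$, and therefore $R\le\frac25\Lambda$. On the ball of radius $R$ we thus have $\sigma_{\min}(J)\ge\frac35\delta$ and
\[
|(C_{ih})_{kj}|\le\tfrac12x^2(\Lambda+R)^2\le x^2\Lambda^2\le\log(1/\kappa),
\]
so that $(S_{ih})_{kj}\ge\kappa$. By the chain rule, $\nabla_{W_h^Q}f=J^\top\xi$, where $\xi_{ikj}=r_{ik}\,(S_{ih})_{kj}\,X_{ij\cdot}W_h^VW_h^O$ and $r_{ik}$ is the residual at token $k$ of sample $i$. Consequently
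\[
\|\nabla f\|\ge\tfrac35\delta\cdot\sqrt n\,\kappa a\|r\|=\tfrac45s\|r\| .
\]
So Lemma~\ref{lem:ball} applies, and $s^2\ge\gamma$.

\medskip\noindent(2) The logits are linear in $W^Q$, and $r$ is affine in the entries of the $S_{ih}$. These entries lie in $[0,1]$, and all derivatives of Softmax are polynomials in them. Hence $r$ and its first two derivatives are bounded on the whole space, and $\|\nabla^2f\|_2\le G$ everywhere for some $G>0$. For $\eta\le1/G$, Taylor's theorem gives $f(M_{j+1})\le f(M_j)-\frac\eta2\|\nabla f(M_j)\|^2$. Sum over $j<t$. \qed

\subsection{Proof of the Lemmas in Section \ref{sec:lemmas}}\label{sec:lemmaproofs}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $G>0$ bound the continuous functions $\|\nabla f\|$ and $\|\nabla^2f\|_2$ on the closed ball of radius $R+1$ about $M_0$. Take $\eta\le2/(9G)$ with $\eta s^2<1$. Let $\|M-M_0\|\le R$ and $M^+=M-\eta\nabla f(M)$. The step has length less than $1$, so Taylor's theorem gives
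\[
f(M)-f(M^+)\ge\eta\big(1-\tfrac12\eta G\big)\|\nabla f(M)\|^2\ge\tfrac89\eta\|\nabla f(M)\|^2 .
\]
Applying \eqref{eq:PL} to both factors of $\|\nabla f(M)\|^2$ gives
\begin{equation}\label{eq:contract}
f(M^+)\le(1-\eta s^2)f(M).
\end{equation}
Write $r=r(M)$ and $r^+=r(M^+)$. Applying \eqref{eq:PL} to one factor only gives
\[
\tfrac23s\,\|r\|\,\|M^+-M\|\le\tfrac12\big(\|r\|^2-\|r^+\|^2\big)\le\|r\|\big(\|r\|-\|r^+\|\big).
\]
Hence $\|M^+-M\|\le\frac3{2s}(\|r\|-\|r^+\|)$. This also holds when $r=0$, since then $M^+=M$.

If $M_0,\dots,M_t$ lie within distance $R$ of $M_0$, the last bound telescopes to $\sum_{j\le t}\|M_{j+1}-M_j\|\le R$, so $M_{t+1}$ lies there too. Thus \eqref{eq:contract} holds at every step. The path has finite length, so it converges, and $f$ vanishes at its limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
At a point where Softmax takes the value $p$, its Jacobian is the covariance matrix $\operatorname{diag}(p)-pp^\top$, which lies between $0$ and $I$. So Softmax is $1$-Lipschitz on each row, and
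\[
\|(S_{ih}-S_{ih}')X_i\|_F\le d^{-1/2}\|X_i(P_h-P_h')X_i^\top\|_F\,\|X_i\|_F\le d^{-1/2}\|X_i\|_F^3\,\|P_h-P_h'\|_2 .
\]
Sum over $i$ and $h$, using $\sum_i\|X_i\|_F^3\le x^3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:zero}}

This counterexample is not used in the proofs above. Take $N=n=D=H=2$, $d=1$, $\|W^O\|=1$, $W_0^V=0$, and
\begin{gather*}
X_1=\operatorname{diag}(1,0),\qquad X_2=\operatorname{diag}(0,4),\qquad y_1=y_2=(1,0)^\top,\\
W^Q_{1,0}=-W^K_{1,0}=(\tfrac1{10},0)^\top,\qquad W^Q_{2,0}=W^K_{2,0}=(0,1)^\top .
\end{gather*}
The vector $w=W^VW^O$ is updated by $w^+=w-\eta B^\top r$. Sample $i$ involves only the $i$-th embedding coordinate, so the two samples evolve independently. Let $\psi(c)=1/(1+\exp(-c))$. After a permutation of columns, $B_0$ is block diagonal with the invertible blocks
\[
\begin{pmatrix}\psi(-1/100)&1/2\\1/2&1/2\end{pmatrix},\qquad
4\begin{pmatrix}1/2&1/2\\1/2&\psi(16)\end{pmatrix}.
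\]
Hence $\lB>0$.

Suppose that \eqref{eq:rate} holds for some $\eta>0$. The case $t=1$ forces $0\le1-\eta\beta<1$, so $f(M_1)\le f(M_0)=1$ and $f(M_t)\to0$. The first step changes only $W^V$, and it makes the first output of sample $2$ equal to $8\eta$. Thus $(8\eta-1)^2\le2$, and $\eta<1$.

Now consider sample $1$. The query and key coordinates of head $2$ stay zero, and those of head $1$ keep the form $z,-z$. Let $u,u'$ be the entries of $w$ for this sample in heads $1$ and $2$. Put
\[
m=\tfrac12(u+u'),\qquad g=m-u,\qquad \phi=\tfrac12-\psi(-z^2)\in[0,z^2/4],\qquad b=1-m+\phi u .
\]
The residual of the sample is $(-b,m)$, and one step of GD reads
\begin{align*}
u^+&=u+\eta\big(\tfrac12-m+\tfrac12\phi u-\phi b\big),&
m^+&=m+\eta\big(\tfrac12-m\big)-\tfrac\eta2\phi(b-u),\\
g^+&=g+\tfrac\eta2\phi b,&
z^+&=z\big(1-\eta(\tfrac14-\phi^2)bu\big).
\end{align*}
We claim that at all times
\[
u\ge0,\qquad m\le\tfrac12,\qquad 0\le g\le\tfrac18,\qquad 0<z\le\tfrac1{10}.
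\]
This holds initially. Assume it up to time $T$. At those times $u\le\frac12\le b\le1$ and $\phi\le z/40$, so the recurrences give
\[
u^+\ge u+\eta(\tfrac14-u)\ge0,\qquad m^+\le\tfrac12,\qquad g^+\ge g,\qquad 0<z^+\le z\exp(-\eta u/10).
\]
Only the upper bound on $g$ remains. For $t\le T$, summing the first inequality gives $\eta\sum_{j<t}u_j\ge\eta t/4-\frac12$. Hence $z_t\le\frac15\exp(-\eta t/40)$, and
\[
g_{T+1}\le\frac\eta{80}\sum_{t\le T}z_t\le\frac\eta{400}\Big(1+\frac{40}\eta\Big)<\frac18 .
\]
This proves the claim. It follows that $f(M_t)\ge b_t^2/2\ge\frac18$ for all $t$, which contradicts $f(M_t)\to0$. \qed

\end{document}
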